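# Existence and Efficient Estimation of Steady-State Probability Sensitivities in Smooth Invertible Simulations Driven by Resampled Data

Claude

*Autonomous unpublished manuscript*

When the input distribution of a simulation is unknown, the inputs are often resampled from $m$ observations. They then have no density, and in a terminating simulation every probability sensitivity is zero or undefined. We show that steady-state simulations behave differently. We consider smooth invertible recursions on a bounded state space whose true inputs are bounded, have a density, and can move the state in every direction. Sample paths must either merge on average or, under further mixing conditions, separate exponentially. For every $r$, all large $m$, and almost every data set whose empirical distribution is close enough to the true one, the resampled model has a steady-state density that is $r$ times continuously differentiable jointly in the state and the parameter. If the input density has finite entropy, these derivatives converge to the true ones at rate $m^{-1/2}$. At regular levels of a smooth output, the resulting probability sensitivities are asymptotically efficient. The data are not smoothed, and the input density may be discontinuous everywhere. For uniformly contracting recursions, the pathwise estimator of Hong and Liu (2010) computes these sensitivities at rate $n^{-2/5}$ in the run length $n$. Queues are not invertible and are not covered.

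*Subject classifications*: simulation; gradient estimation; input resampling; stationary distributions.

## 1. Introduction

Many performance targets are long-run probabilities, such as the fraction of days on which volatility stays below a limit. Let $L(\theta)$ be the output of a model with parameter $\theta$, and let $p_y(\theta)=\Pr\{L(\theta)\le y\}$. The probability sensitivity $p_y'(\theta)$ tells a decision maker how the target responds to the parameter.

Most methods for estimating it use a known density of the inputs or the transitions. This is true of conditioning (Fu and Hu 1997, L'Ecuyer et al. 2022) and of likelihood ratio methods (Peng et al. 2018, Glynn and Olvera-Cravioto 2019). Hong and Liu (2010) give an estimator that uses no density. It rests on the identity of Hong (2009),
$$p_y'(\theta)=-\partial_y\mathrm E\big[L'(\theta)1_{\{L(\theta)\le y\}}\big].\tag{1}$$
The identity holds if $L(\theta)$ is differentiable w.p.1 with an integrable Lipschitz constant and $F(t,\theta)=\Pr\{L(\theta)\le t\}$ is $C^1$ at $(y,\theta)$. Their estimator converges at rate $n^{-2/5}$ in both terminating and steady-state simulations.

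Densities nevertheless return twice in their analysis. The smoothness of $F$ is verified through input densities, and the acceleration to rate $n^{-1/2}$ needs these densities to be known. Two questions remain. Does a probability sensitivity exist when no input has a density? Can it be estimated at the canonical rate when the input density is unknown?

Both questions arise when inputs are drawn with replacement from observations $z_1,\dots,z_m$ (Barton and Schruben 2001). With a fixed initial state and horizon, $p_y(\theta)$ then takes finitely many values, so its derivative vanishes wherever it exists. In steady state the output depends on infinitely many draws, but its law can be singular even for a linear autoregression (Erdős 1939).

In this paper we show that such behavior is exceptional for the smooth invertible recursions of §2, which may be nonlinear, multidimensional, and even chaotic. For almost every large, representative data set, the resampled steady-state density has any prescribed number of derivatives in the state and the parameter (Theorem 1). If the input density has finite entropy, the sensitivities of the resampled model estimate the true ones efficiently at rate $m^{-1/2}$ (Theorem 2).

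The closest statistical work is Fan and Glynn (2026). They prove efficiency of resampling for equilibrium expectations, and they point out that the resampled chain is rarely Harris recurrent. Our influence function has the same form as theirs. Our targets are densities and derivatives of probabilities, whose existence under resampling is itself in question. Schick and Wefelmeyer (2007) and Truquet (2019) estimate stationary densities of particular time series at the canonical rate, using estimated innovation densities.

The regularity of stationary laws generated by finitely many maps has a long history. Averaging over parameters gives densities, sometimes smooth ones, for affine families and under transversality conditions (Erdős 1940, Solomyak 1995, Peres and Schlag 2000, Bárány et al. 2012). Avila et al. (2006) and Zhang (2018) obtain smooth densities for related skew products, the latter with smooth parameter dependence. Smooth densities are also known for algebraic or specially constructed matrices and similarities (Bourgain 2012, Lindenstrauss and Varjú 2016, Benoist and Quint 2018). Recent results on absolute continuity include Kittle and Kogler (2024) and Brown et al. (2024, 2026). Fu (2026) studies parameter derivatives of expectations for affine maps that contract on average. To our knowledge, no earlier result gives differentiable densities for typical finite sets of general nonlinear maps. We assume no transversality, arithmetic condition, or closeness to the identity.

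Like the first group of papers, we average over the maps. The new step is to read Equation (1) from right to left, with the observations as parameters. It then converts a derivative in the state into a derivative in one observation. Each observation is used only a fraction $1/m$ of the time, so the latter derivative is small. This yields an inequality in which a high-order norm of the density is bounded by a fraction of itself.

The model is described in §2. Existence is proved in §3 and the canonical rate in §4. The pathwise estimator is analyzed in §5. Examples and counterexamples appear in §6, conclusions in §7, and one longer proof in the appendix.

## 2. Background

### 2.1. Model and Assumptions

Let $\mathcal M$ be a compact connected $d$-dimensional Riemannian manifold without boundary, with distance written $|x-x'|$. Let $K\subset U\subset\mathcal M$, with $K$ compact and $U$ open. A model on a bounded subset of $\mathbb R^d$ is covered by placing it in a large flat torus.

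The parameter ranges over a compact interval $\Theta$. The inputs lie in a finite union $\mathcal Z$ of closed cubes of a Euclidean grid, which we rescale to have unit side. The state follows
$$X_{k+1}=\phi(\theta,Z_{k+1},X_k),$$
where the $Z_k$ are i.i.d. with true law $\mu$. We write $\Phi_n(x)$ for the state after $n$ steps from $x$. It also depends on $\theta$ and on the inputs $\mathbf z\in\mathcal Z^n$.

**Assumption 1.** *The map $\phi$ is $C^\infty$ near $\Theta\times\mathcal Z\times\bar U$. Each $\phi(\theta,z,\cdot)$ maps $\bar U$ one-to-one into $K$ and has an invertible derivative.*

**Assumption 2.** *The law $\mu$ has a density $\rho$. There is an $\ell$ such that, for every $(\theta,x)\in\Theta\times\bar U$, the derivative $\partial_{\mathbf z}\Phi_\ell(x)$ has rank $d$ for $\mu^\ell$-almost every $\mathbf z$.*

**Assumption 3.** *One of the following holds for inputs with law $\mu$, uniformly in $\theta$ and in the initial states.*

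(a) *Paths merge. For some $n_0$, $\alpha\in(0,1]$, and $\beta_0<1$,*
$$\mathrm E|\Phi_{n_0}(x)-\Phi_{n_0}(x')|^\alpha\le\beta_0|x-x'|^\alpha,\qquad x,x'\in U.$$

(b) *Paths separate. Here $K=\mathcal M$, $d\ge2$, and for some $n_0$ and $c>0$:*

- (b1) *$\Pr\{\|\partial_x\Phi_n(x)\|\le e^{cn}\}\le e^{-cn}$ for all $n\ge n_0$.*
- (b2) *The laws of $\Phi_{n_0}(x)$ and $\Phi_{n_0}(x')$ have a common component of mass at least $c$.*
- (b3) *For each unit covector $\xi$ at $x$, with $A=\partial_x\Phi_{n_0}(x)$, the pair $(\Phi_{n_0}(x),A^{-\top}\xi/|A^{-\top}\xi|)$ has a density at most $1/c$ on the unit cotangent bundle.*

These assumptions are in force throughout §§2–4. They concern only the true model.

The *resampled model* uses the input law $\hat\mu=m^{-1}\sum_i\delta_{z_i}$, and its quantities carry hats. For any input law, the *steady-state law* is the limit of the law of $X_k$ when $X_0$ has a smooth density supported in $K$. Lemma 3 shows that this is well defined for input laws near $\mu$. Under Assumption 3(a), it is the only stationary law.

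Input laws are compared in the Wasserstein distance $W$, which metrizes weak convergence on $\mathcal Z$. As $W(\nu,\mu)\to0$, integrals under $\nu^n$ converge to those under $\mu^n$, uniformly over any bounded equicontinuous family of functions.

The output is $L=\Lambda(\theta,X)$, where $\Lambda$ is smooth and $X$ is in steady state. We call $(y,\theta)$ *regular* if $\partial_x\Lambda(\theta,x)\ne0$ whenever $x\in K$ and $\Lambda(\theta,x)=y$.

### 2.2. Function Spaces

Fix a smooth nonincreasing function $\chi$ equal to 1 on $[0,1]$ and 0 on $[2,\infty)$. For $N=1,2,4,\dots$, let $\Pi_N=\chi(-\nabla^2/N^2)$, where $\nabla^2$ is the Laplacian of $\mathcal M$. Put $\Delta_1=\Pi_1$ and $\Delta_N=\Pi_N-\Pi_{N/2}$. For $1<q<\infty$, write $q'=q/(q-1)$. The Besov space $B^s_q$ has norm
$$\|u\|_s=\Big(\sum_NN^{sq}\|\Delta_Nu\|_{L^q}^q\Big)^{1/q}.$$
We also use the weak norm $\|u\|_*=\sup\{\int ug:\|g\|_{C^1}\le1\}$, which is at most 1 for a probability density. The following facts are standard (Triebel 1978, 1992; Seeger and Sogge 1989).

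**(F1)** The $\Pi_N$ are uniformly bounded on $L^q$, and $\|\Delta_Nu\|_s\le CN^s\|\Delta_Nu\|_{L^q}$.

**(F2)** Smooth multipliers and smooth changes of variables are bounded on $B_q^s$, uniformly over compact smooth families. A differential operator of order $i$ maps $B_q^s$ to $B_q^{s-i}$. If finitely many vector fields $V$ span every tangent space, then
$$\|u\|_s\le C\|u\|_{s-1}+C\sum_V\|\operatorname{div}(uV)\|_{s-1}.$$

**(F3)** The space $B^s_2$ is the Sobolev space $H^s$, and $B_q^{-s}$ is dual to $B^s_{q'}$. If $s=k+p$ with $k\ge0$ an integer and $0<p<1$, then $\|u\|_s^q$ is equivalent in local coordinates to
$$\|u\|^q_{W^{k,q}}+\iint\frac{|\partial^ku(x)-\partial^ku(x')|^q}{|x-x'|^{d+pq}}\,dx\,dx'.$$

**(F4)** (Ehrling's lemma.) Let $s\ge0$ and $s'<s$. For every $\epsilon>0$, the norm of $u$ in $B_q^{s'}$ or $W^{s',q}$ is at most $\epsilon\|u\|_s+C_\epsilon\|u\|_*$.

Constants $C<\infty$ and $\beta<1$ may change from line to line. They never depend on $m$, the data, or the time index unless we say so, and in §§2–3 they are uniform in $\theta$.

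### 2.3. Transition Operators

Fix a smooth $\kappa:\mathcal M\to[0,1]$ that has compact support in $U$ and equals 1 on $K$. Let $\Phi_*u$ denote the density of the image of the measure $u\,dx$ under a map $\Phi$. Define
$$T_zu=\phi(\theta,z,\cdot)_*(\kappa u),\qquad P_\nu=\int T_z\,\nu(dz),\qquad P=P_\mu,\qquad\hat P=P_{\hat\mu}.$$
Thus $P_\nu$ advances a density supported in $K$ by one step. Let $\mathcal V$ be the space of smooth functions that are supported in $K$ and have integral zero.

Let $\partial$ denote differentiation in $\theta$ or in a coordinate of $z$. Differentiating $\int g\,T_zu=\int\kappa u\,g\circ\phi$ and using (F2) gives, for smooth $u$,
$$\|(\partial^iT_z)u\|_{s-i}\le C\|u\|_s,\qquad\text{and}\qquad(\partial^iT_z)u\in\mathcal V\ \text{ if }i\ge1.\tag{2}$$

The first lemma splits an $\ell$-step transition into a small part and a part that gains a derivative when the inputs are averaged.

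**Lemma 1.** *Let $s>0$ be a noninteger, or let $q=2$ and $s\ge0$ be an integer. For each $\epsilon>0$ there is a decomposition $\Phi_{\ell*}(\kappa u)=G_{\mathbf z}u+R_{\mathbf z}u$ with the following properties.*

(i) *For all $\nu$ near $\mu$, $\int\|R_{\mathbf z}u\|_s\,d\nu^\ell\le\epsilon\|u\|_s+C\|u\|_*$.*

(ii) *For every real $a$ and every cube $I\subset\mathcal Z^\ell$ with axis-parallel sides of length $h\le1$,*
$$\|G_{\mathbf z}u\|_a\le C_a\|u\|_a,\qquad\Big\|\frac1{|I|}\int_IG_{\mathbf z}u\,d\mathbf z\Big\|_a\le C_ah^{-1}\|u\|_{a-1}.$$

**Proof.** Let $J=\partial_{\mathbf z}\Phi_\ell$ and $b=\chi(\det(JJ^\top)/\lambda)$ for $\lambda>0$. Set
$$R_{\mathbf z}u=\Phi_{\ell*}(\kappa bu),\qquad G_{\mathbf z}u=\Phi_{\ell*}(\kappa(1-b)u).$$
By Assumption 2 and Dini's theorem, $\sup_{\theta,x}\int b\,d\mu^\ell\to0$ as $\lambda\downarrow0$. Given $\epsilon'>0$, fix $\lambda$ so that this supremum is below $\epsilon'$. It stays below $\epsilon'$ for $\nu$ near $\mu$.

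Expand the norm (F3) of $\kappa bu$ by Leibniz's rule, or the $H^s$ norm in the integer case. The only term of order $s$ in $u$ is the corresponding integral for $u$ with the extra weight $(\kappa b)^q(x)\le b(x)$. The other terms are bounded by $C_\lambda\|u\|^q_{W^{\lceil s\rceil-1,q}}$, and they are absent if $s=0$. Therefore,
$$\int\|R_{\mathbf z}u\|_s^q\,d\nu^\ell\le C\epsilon'\|u\|_s^q+C_\lambda\|u\|^q_{W^{\lceil s\rceil-1,q}},$$
with $C$ independent of $\lambda$. Part (i) follows from (F4) and Jensen's inequality.

The first bound in (ii) follows from (F2). For a vector field $V$, let
$$\gamma=\kappa(1-b)J^\top(JJ^\top)^{-1}V(\Phi_\ell).$$
This function is smooth, because $1-b$ vanishes where $\det(JJ^\top)\le\lambda$. For a test function $g$, the chain rule gives $\kappa(1-b)(Vg)(\Phi_\ell)=\gamma\cdot\nabla_{\mathbf z}[g(\Phi_\ell)]$. Multiplying by $u$ and integrating in $x$ yields
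$$-\operatorname{div}(V\,G_{\mathbf z}u)=\sum_i\partial_{\mathbf z^{(i)}}\big[\Phi_{\ell*}(\gamma_iu)\big]-\Phi_{\ell*}(u\operatorname{div}_{\mathbf z}\gamma),\tag{3}$$
where $\mathbf z^{(i)}$ are the scalar coordinates of $\mathbf z$. This is the reversed form of Equation (1).

Average (3) over $I$. Each derivative on the right integrates to boundary terms, so the average has $B_q^{a-1}$ norm at most $Ch^{-1}\|u\|_{a-1}$. The last inequality in (F2) completes the proof. □

**Lemma 2.** *For every integer $s\ge0$, $\|P^nv\|_{H^s}\le C\beta^n\|v\|_{H^s}$ for all $v\in\mathcal V$.*

**Proof.** Apply Lemma 1 with $q=2$ and $\epsilon=1/4$. Approximate the density of $\mu^\ell$ in $L^1$ by a function that is constant on small grid cubes. Apply the second bound in (ii) to the approximation and the first bound to the error. With (F4), this gives
$$\|P^\ell u\|_{H^s}\le\tfrac12\|u\|_{H^s}+C\|u\|_*.$$
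Under Assumption 3(a) or (b2), the oscillation of $x\mapsto\mathrm Eg(\Phi_n(x))$ is at most $C\beta^n\|g\|_{C^1}$. Hence $\|P^nv\|_*\le C\beta^n\|v\|_{L^1}$ for $v\in\mathcal V$. Iterating the displayed inequality proves the lemma. □

This argument does not apply to $\hat P$, because a finite average gains no derivative. What carries over to discrete inputs is decay in a single norm of negative order.

**Lemma 3.** *There are $q\in(1,2]$ and $s_0\in(-1,0)$ such that, for all $\nu$ near $\mu$,*
$$\|P_\nu^nv\|_{s_0}\le C\beta^n\|v\|_{s_0},\qquad v\in\mathcal V,\ n\ge0.$$

The proof is in the appendix. If $u_0$ is a smooth probability density supported in $K$, then $P_\nu u_0-u_0\in\mathcal V$. Therefore $P_\nu^nu_0$ converges in $B_q^{s_0}$, and its limit is a stationary law that does not depend on $u_0$.

## 3. Existence of Probability Sensitivities Under Resampling

**Theorem 1.** *Suppose that Assumptions 1–3 hold. For each integer $r\ge1$ there are $\eta>0$, $m_0$, and $C_r$ with the following property. Let $m\ge m_0$ and*
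$$\mathcal A_m=\{(z_1,\dots,z_m)\in\mathcal Z^m:W(\hat\mu,\mu)<\eta\}.$$
*For Lebesgue-almost every data set in $\mathcal A_m$, the resampled model has a steady-state density $\hat f(\theta,\cdot)$ for every $\theta\in\Theta$, and $\hat f\in C^r(\Theta\times\mathcal M)$. Moreover,*
$$\int_{\mathcal A_m}\|\hat f\|_{C^r}\,dz_1\cdots dz_m\le C_r|\mathcal Z|^m.\tag{4}$$

One null set of data serves for all $\theta$. If the data are i.i.d. with law $\mu$, they avoid this null set w.p.1, and they lie in $\mathcal A_m$ with probability tending to 1.

Take $q$ and $s_0$ from Lemma 3, and put $j=r+d+3$ and $S=s_0+j$. Fix a smooth probability density $u_0$ supported in $K$, and let $u_n=\hat P^nu_0$. Each $u_n$ is smooth in the state, the parameter, and the data. We will bound its derivatives uniformly in $n$.

A *cell* is a product $Q=Q_1\times\dots\times Q_m$ of dyadic subcubes of $\mathcal Z$ with a common side $h_0$. For a function $u$ on $\Theta\times Q\times\mathcal M$, write
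$$\|u\|_{s,Q}=\Big(\frac1{|Q|}\int_Q\int_\Theta\|u\|_s^q\Big)^{1/q}.$$
We say that $Q$ *lies in* a set of input laws if $\hat\mu$ belongs to that set at every point of $Q$. Constants in this section may depend on $h_0$, but not on $Q$.

### 3.1. Influence of a Single Observation

**Lemma 4.** *Let $Q$ lie in the neighborhood of Lemma 3. Fix $n_1$, and let $a_0=\max_{n\le n_1}\|u_n\|_{S,Q}$. Then, for $n\le n_1$, $i\le j$, and every scalar coordinate $t$ of the data,*
$$\|\partial_\theta^iu_n\|_{S-i,Q}\le Ca_0,\qquad\|\partial_tu_n\|_{S-1,Q}\le Cm^{-1/j}a_0+C\|u_n\|_{S-1,Q}.$$

**Proof.** Let $(\partial,w)$ be either $(\partial_\theta,1)$ or $(\partial_t,1/m)$, and let $a_i=\max_{n\le n_1}\|\partial^iu_n\|_{S-i,Q}$. These numbers are finite. Leibniz's rule gives
$$\partial^ju_{n+1}=\hat P\,\partial^ju_n+\sum_{i<j}\binom ji(\partial^{j-i}\hat P)\,\partial^iu_n,\qquad\partial^ju_0=0.$$
A data coordinate appears in only one of the $m$ terms of $\hat P$. By (2), the sum therefore belongs to $\mathcal V$ and has $B_q^{s_0}$ norm at most $Cw\sum_{i<j}\|\partial^iu_n\|_{S-i}$. Solving the recursion and applying Lemma 3, we obtain
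$$a_j\le Cw\sum_{i<j}a_i.\tag{5}$$

On an interval of length $h_1$, the intermediate derivative inequality states that
$$\|g^{(i)}\|_{L^q}\le C\big(h^{j-i}\|g^{(j)}\|_{L^q}+h^{-i}\|g\|_{L^q}\big),\qquad0<h\le h_1.$$
Apply it to $\Delta_Nu$ in the differentiated variable, with $h=\min(h_1,\tau/N)$. Multiplying by $N^{S-i}$ and taking the $\ell^q$ norm over $N$ gives, for every $\tau>0$ and $0<i<j$,
$$\|\partial^iu\|_{S-i,Q}\le C\big(\tau^{j-i}\|\partial^ju\|_{S-j,Q}+\tau^{-i}\|u\|_{S,Q}+\|u\|_{S-i,Q}\big).\tag{6}$$

Substitute (6) into (5) with a small fixed $\tau$. The terms in $a_j$ can be moved to the left, which gives $a_j\le Cwa_0$. The first claim now follows from (6) with $\tau=1$. The second follows from (6) with $i=1$ and $\tau=m^{1/j}$. □

### 3.2. Smoothing by Averaging Over the Data

If $u$ did not depend on the data, the oscillations of the terms of $\hat P^\ell u$ would cancel by independence. The next lemma shows that they still cancel when $u$ depends slowly on each observation.

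**Lemma 5.** *There is a neighborhood $\mathcal N$ of $\mu$ with the following property. For each $h_0$, all large $m$, every cell $Q$ lying in $\mathcal N$, and every smooth $u$ on $\Theta\times Q\times\mathcal M$,*
$$\|\hat P^\ell u\|_{S,Q}\le\tfrac12\|u\|_{S,Q}+C\max_t\|\partial_tu\|_{S-1,Q}+C\sup_{\Theta\times Q}\|u\|_*.$$

**Proof.** *Step 1: Reduction to finitely many observations.* Apply Lemma 1 with $s=S$ and $\epsilon=1/8$. This determines $\mathcal N$.

The function $\hat P^\ell u$ is the average of $G_{\mathbf z}u+R_{\mathbf z}u$ over all $m^\ell$ tuples of observations. At each point of $\Theta\times Q$, the terms $R_{\mathbf z}u$ contribute at most $\|u\|_S/8+C\|u\|_*$. The terms $G_{\mathbf z}u$ with a repeated index contribute at most $Cm^{-1}\|u\|_S$.

Fix an integer $k$, to be chosen below, and let $m\ge k\ell$. As in Hoeffding (1963), the average of $G_{\mathbf z}$ over tuples of distinct indices is an average of operators
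$$\bar G=\frac1k\sum_{a=1}^kG_{\mathbf z_a},$$
where $\mathbf z_1,\dots,\mathbf z_k$ use disjoint sets of indices. By (F4), it suffices to prove
$$\|\bar Gu\|_{S,Q}\le\tfrac18\|u\|_{S,Q}+C\max_t\|\partial_tu\|_{S-1,Q}+C\|u\|_{S-1,Q}.\tag{7}$$
Below, $\sum_t$ runs over the coordinates of the $k\ell$ observations in $\bar G$. Their number does not depend on $m$.

*Step 2: A bound at one scale.* Regard the data as uniform on $Q$. Divide the $k\ell$ relevant cubes into subcubes of dyadic side $h\le h_0$. Let $\mathcal F$ record the subcube of each of these observations and the exact values of all other observations. For smooth $v$, put $\bar v=\mathrm E[v\mid\mathcal F]$. Poincaré's inequality gives, for any $s$,
$$\|v-\bar v\|_{s,Q}\le C_kh\sum_t\|\partial_tv\|_{s,Q}.$$

Given $\mathcal F$, the functions $G_{\mathbf z_a}\bar v$ are independent. By Lemma 1(ii), their conditional means have norm at most $Ch^{-1}\|\bar v\|_{s-1}$.

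For independent centered real variables and $1\le q\le2$, von Bahr and Esseen (1965) show that $\mathrm E|\sum_a\xi_a|^q\le2\sum_a\mathrm E|\xi_a|^q$. Apply this conditionally to the centered values of $\Delta_NG_{\mathbf z_a}\bar v(x)$, then integrate in $x$ and sum over $N$. The centered part of $\bar G\bar v$ has norm at most $Ck^{-1/q'}\|v\|_{s,Q}$. Altogether,
$$\|\bar Gv\|_{s,Q}\le Ck^{-1/q'}\|v\|_{s,Q}+Ch^{-1}\|v\|_{s-1,Q}+C_kh\sum_t\|\partial_tv\|_{s,Q},\tag{8}$$
where $C$ depends on neither $k$ nor $h$.

*Step 3: Summation over scales.* Let $\tau$ be a power of 2. Apply (8) to $v=\Delta_Nu$ with $h=\min(h_0,\tau/N)$ and $s=S\pm1$. By (F1), $\|\bar G\Delta_Nu\|_{s,Q}\le N^{s-S}c_N$, where
$$c_N=C\Big(k^{-1/q'}+\frac1\tau+\frac1{h_0N}\Big)N^S\|\Delta_Nu\|_{L^q}+C_k\tau N^{S-1}\sum_t\|\Delta_N\partial_tu\|_{L^q}.$$
Here the $L^q$ norms are over $\Theta\times Q\times\mathcal M$, with normalized measure on $Q$. Using the better of the two values of $s$ gives
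$$(N')^S\|\Delta_{N'}\bar G\Delta_Nu\|_{L^q}\le\min(N/N',N'/N)\,c_N.$$
By Young's convolution inequality, $\|\bar Gu\|_{S,Q}\le3(\sum_Nc_N^q)^{1/q}$. Choosing $k$ and $\tau$ so that $3C(k^{-1/q'}+\tau^{-1})\le1/8$ proves (7). □

### 3.3. Proof of Theorem 1

Choose $\eta$ so that the ball of radius $2\eta$ around $\mu$ lies in the neighborhoods of Lemmas 3 and 5. Choose $h_0$ so that a cube of side $h_0$ in $\mathcal Z$ has diameter below $\eta$. Every cell $Q$ that meets $\mathcal A_m$ then lies in both neighborhoods.

For $n<\ell$, we have $\|u_n\|_{S,Q}\le C$. For larger $n$, apply Lemma 5 to $u_{n-\ell}$, followed by Lemma 4 and (F4). Because $\|u_n\|_*\le1$,
$$a_0\le C+\tfrac12a_0+Cm^{-1/j}a_0+C\max_{n\le n_1}\|u_n\|_{S-1,Q}\le C'+\big(\tfrac34+Cm^{-1/j}\big)a_0.$$
For large $m$, this bounds $a_0$ by a constant that does not depend on $n_1$, $m$, or $Q$.

Since $S>j-1$, the first part of Lemma 4 now bounds the average over $Q$ of $\|u_n\|^q_{W^{j-1,q}(\Theta\times\mathcal M)}$. This space embeds in $C^{r+1}$, because $j-1>r+1+(d+1)/q$. Fatou's lemma gives
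$$\frac1{|Q|}\int_Q\liminf_{n\to\infty}\|u_n\|_{C^{r+1}}\le C.$$
For almost every data set in $Q$, the Arzelà–Ascoli theorem therefore gives a subsequence of $u_n$ that converges in $C^r(\Theta\times\mathcal M)$. By Lemma 3, its limit is the steady-state density for every $\theta$. Summing over the cells proves (4). □

### 3.4. Consequence for Probabilities

Let $(y,\theta)$ be regular. Near $K\cap\{\Lambda=y\}$ we can use $\Lambda$ as a coordinate. Elsewhere on $K$, the indicator $1_{\{\Lambda\le t\}}$ is locally constant. A partition of unity then gives the following result.

**Corollary 1.** *For the data sets of Theorem 1, the function $\hat F(t,\theta)=\int1_{\{\Lambda\le t\}}\hat f\,dx$ is $C^r$ near each regular $(y,\theta)$, with derivatives bounded by $C\|\hat f\|_{C^r}$. In particular, $\hat p_y'(\theta)=\Gamma\hat f$, where*
$$\Gamma u=\int_{\{\Lambda\le y\}}\partial_\theta u\,dx-\int_{K\cap\{\Lambda=y\}}u\,\frac{\partial_\theta\Lambda}{|\partial_x\Lambda|}\,d\mathrm{Area}.$$

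Thus the smoothness assumption of Hong and Liu (2010) holds, although no input of the resampled model has a density.

## 4. Estimating Probability Sensitivities at the Canonical Rate

Now let the data be i.i.d. with law $\mu$, and let $f$ be the true steady-state density. Statements about $\hat f$ refer to the events, of probability tending to 1, on which Theorem 1 applies.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $\int\rho\log^+\rho<\infty$. Then $f\in C^\infty(\Theta\times\mathcal M)$, and the series $\psi_z=\sum_{n\ge0}P^n(T_zf-f)$ converges in every $C^r$, uniformly in $z$. For every $r$,*
$$\Big\|\hat f-f-\frac1m\sum_{i=1}^m\psi_{z_i}\Big\|_{C^r(\Theta\times\mathcal M)}=O_P(m^{-1}).\tag{9}$$
*At every regular $(y,\theta)$,*
$$\sqrt m\,[\hat p_y'(\theta)-p_y'(\theta)]\Rightarrow N(0,\sigma^2),\qquad\sigma^2=\int(\Gamma\psi_z)^2\,\mu(dz).$$
*When $\mu$ is unknown, $\sigma^2$ is the smallest asymptotic variance attainable by a regular estimator.*

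The entropy condition holds for every bounded density. We prove the theorem by expanding $\hat f$ to an order proportional to $m$. The remainder is then exponentially small, which compensates for the change from Lebesgue measure in (4) to the law of the data.

### 4.1. An Expansion of $\hat f$

Let $\mathbb H^s=H^s(\Theta\times\mathcal M)$ for an integer $s$. Let $v$ be smooth, with $v(\theta,\cdot)\in\mathcal V$ for every $\theta$. The derivative $\partial_\theta^i(P^nv)$ is a sum of $(n+1)^i$ products, each with at most $i$ differentiated factors. We bound those factors by (2) and the powers of $P$ between them by Lemma 2. This gives
$$\|P^nv\|_{\mathbb H^s}\le C(n+1)^s\beta^n\|v\|_{\mathbb H^s}.\tag{10}$$
Hence $f=u_0+\sum_nP^n(Pu_0-u_0)$ is smooth.

For smooth $u$, we have $(T_z-P)u\in\mathcal V$ for every $\theta$. By (10), the operators
$$Y_z=\sum_{n\ge0}P^n(T_z-P)$$
extend to bounded operators on $\mathbb H^s$, uniformly in $z$. They have mean zero under $\mu$, and $Y_zf=\psi_z$. Put $\bar Y=m^{-1}\sum_iY_{z_i}$.

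The iterates of §3 satisfy
$$\bar Yu_n=u_n-f+\sum_{i\ge0}P^i(\hat Pu_n-u_n).$$
Apply Theorem 1 with an order of at least $s$, and pass to the limit along the subsequence in §3.3. The last sum tends to zero by (10), so $\hat f=f+\bar Y\hat f$. Thus, for every $k\ge1$,
$$\hat f=\sum_{i=0}^{k-1}\bar Y^if+\bar Y^k\hat f.\tag{11}$$

### 4.2. Bounds on the Terms

For deterministic $v$ and $k\le m$, expand $\mathrm E\|\bar Y^kv\|^2_{\mathbb H^s}$ as an average over $2k$ indices. A term vanishes if some index occurs exactly once. The remaining terms use at most $k$ distinct indices, so there are at most $\binom mkk^{2k}\le(emk)^k$ of them. Therefore, for some $C_1\ge1$,
$$\mathrm E\|\bar Y^kv\|^2_{\mathbb H^s}\le(C_1k/m)^k\|v\|_{\mathbb H^s}^2.\tag{12}$$

Take $k=\lfloor m/(4C_1)\rfloor$. The terms of (11) with $2\le i<k$ have total expected norm at most
$$\|f\|_{\mathbb H^s}\sum_{i\ge2}\frac{C_1i}m\,2^{-(i-2)}=O(m^{-1}).$$

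The embedding $\mathbb H^{s+d+1}\subset\mathbb H^s$ is Hilbert–Schmidt. Summing (12) over an orthonormal basis of $\mathbb H^{s+d+1}$ gives
$$\|\bar Y^k\|_{\mathbb H^{s+d+1}\to\mathbb H^s}=O_P(2^{-k}).\tag{13}$$

It remains to bound $\hat f$. Let $c_1=1+\int\rho\log^+\rho$. By the law of large numbers, the joint density $\prod_i\rho(z_i)$ is at most $e^{c_1m}$ with probability tending to 1. Let $c_2=c_1+\log|\mathcal Z|+1$. For every fixed $R$, Markov's inequality and (4) then give
$$\Pr\{\|\hat f\|_{C^R}\le e^{c_2m}\}\to1.$$
The constant $c_2$ does not depend on $R$. Since $\|\hat f\|_{L^1}=|\Theta|$, the Gagliardo–Nirenberg inequality gives, for $a<R$,
$$\|\hat f\|_{C^a}\le C\|\hat f\|_{C^R}^{(a+d+1)/(R+d+1)}.$$
Take $a=s+d+1$ and $R$ large. For any $\epsilon>0$, we obtain $\|\hat f\|_{\mathbb H^{s+d+1}}\le e^{\epsilon m}$ with probability tending to 1.

By (13), the last term in (11) is therefore exponentially small in probability. Choosing $s>r+(d+1)/2$ proves (9).

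### 4.3. Asymptotic Normality and Efficiency

The functional $\Gamma$ is bounded on $C^1$ functions supported in $\Theta\times K$. The variables $\Gamma\psi_{z_i}$ are thus bounded, centered, and i.i.d., and (9) gives the central limit theorem.

For efficiency, let $d\mu_t=(1+tg)\,d\mu$, where $g$ is bounded and has mean zero. Assumptions 1–3 hold for $\mu_t$ when $|t|$ is small, with slightly changed constants. The argument of §4.1 shows that its steady-state density satisfies $f_t=f+t\int g(z)Y_zf_t\,\mu(dz)$. Hence
$$\Gamma f_t=\Gamma f+t\int g(z)\,\Gamma\psi_z\,\mu(dz)+O(t^2).$$
Such functions $g$ are dense among the centered functions in $L^2(\mu)$, so $\Gamma\psi_z$ is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and attains the minimum variance (van der Vaart 1998, Theorem 25.20 and Lemma 25.23). This completes the proof of Theorem 2. □

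**Remark 1.** Because $r$ in (9) is arbitrary, the same conclusions hold for the output density and for sensitivities of every order.

## 5. Computing the Sensitivity by the Pathwise Estimator

The estimator $\hat p_y'(\theta)$ must itself be computed by simulation. Run the resampled model from any $X_0\in K$, together with its pathwise derivative:
$$X_{k+1}'=\partial_x\phi\,X_k'+\partial_\theta\phi,\qquad X_0'=0.$$
Let $L_k=\Lambda(\theta,X_k)$ and $D_k=\partial_\theta\Lambda+\partial_x\Lambda\,X_k'$. The estimator of Hong and Liu (2010) is
$$\bar M_n=-\frac1{2n\delta_n}\sum_{k=1}^nD_k1_{\{|L_k-y|\le\delta_n\}}.$$

Their analysis assumes $\phi$-mixing. The resampled state process does not have this property: given $X_0$, the state $X_k$ has finitely many possible values, whereas its stationary law is continuous. We use coupling instead.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, that $U\subset\mathbb R^d$ is convex, and that $\|\partial_x\Phi_k\|\le C\beta^k$ on $U$ for all parameters and inputs. Let $(y,\theta)$ be regular, with $\theta$ interior to $\Theta$, and let $\delta_n=n^{-1/5}$. Whenever $\hat f\in C^3$, for all large $n$,*
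$$\mathrm E\big[(\bar M_n-\hat p_y'(\theta))^2\mid z_1,\dots,z_m\big]\le C(1+\|\hat f\|_{C^3})^2n^{-4/5}.$$
*If also $\int\rho\log^+\rho<\infty$ and $n/m^{5/4}\to\infty$, then $\sqrt m\,[\bar M_n-p_y'(\theta)]\Rightarrow N(0,\sigma^2)$.*

**Proof.** The contraction implies Assumption 3(a), and it makes $X_k'$ and $D_k$ uniformly bounded. Consider two copies driven by the same inputs. After $k$ steps their states differ by $O(\beta^k)$. Subtracting their derivative recursions shows that their derivatives differ by $O((k+1)\beta^k)$. We enlarge $\beta$ so that both differences are $O(\beta^k)$.

It follows that runs started in the remote past converge, together with their derivatives, uniformly in $\theta$. This defines a stationary version of $L(\theta)$ with a bounded continuous derivative.

Write $B=1+\|\hat f\|_{C^3}$ and $\zeta_k=D_k1_{\{|L_k-y|\le\delta_n\}}$, and let $\bar\zeta$ be the stationary mean of $\zeta_k$. By Corollary 1 and Equation (1),
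$$-\frac{\bar\zeta}{2\delta_n}=\frac1{2\delta_n}\int_{y-\delta_n}^{y+\delta_n}\partial_\theta\hat F(t,\theta)\,dt=\hat p_y'(\theta)+O(B\delta_n^2).$$

At time $i$, start an independent stationary copy and give it the same subsequent inputs. The two indicators can differ at time $i+k$ only if the stationary output is within $C\beta^k$ of $y\pm\delta_n$. By Corollary 1, this has probability at most $CB\beta^k$. Consequently,
$$\big|\mathrm E[\zeta_{i+k}\mid Z_1,\dots,Z_i]-\bar\zeta\big|\le CB\beta^k,\qquad\mathrm E|\zeta_i-\bar\zeta|\le CB(\delta_n+\beta^i).$$
Multiplying these bounds and summing gives
$$\mathrm E\Big[\Big(\sum_{i=1}^n(\zeta_i-\bar\zeta)\Big)^2\Big]\le CB^2(n\delta_n+1).$$
The mean square error is thus at most $CB^2[\delta_n^4+(n\delta_n)^{-1}]$. The last claim follows from Theorem 2, which also gives $B=O_P(1)$. □

**Remark 2.** Rounding the data within $\mathcal Z$ by at most $\epsilon$ moves every $(L_k,D_k)$ by $O(\epsilon)$. The same coupling shows that $\bar M_n$ changes by at most $CB(\epsilon+n^{-1})/\delta_n$ in mean absolute value. The central limit theorem therefore also holds for rounded data if $\epsilon=o(\delta_n/\sqrt m)$.

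## 6. Examples

### 6.1. A Financial Example

Consider the scalar mean-reverting model
$$X_{k+1}=a(\theta,X_k)+v(\theta,X_k)Z_{k+1},$$
where the innovations are bounded and have a bounded density. Suppose that $a$ and $v$ are smooth, $v>0$, and $0<\partial_xa+z\,\partial_xv\le\beta<1$ for all $\theta\in\Theta$, $z\in\mathcal Z$, and $x\in\mathbb R$. The Euler recursion for an Ornstein–Uhlenbeck process with a small step is a special case.

A large interval is mapped into a smaller one, and Assumption 2 holds with $\ell=1$. All three theorems apply. Resampling the historical innovations and computing $\bar M_n$ on a long run thus gives an efficient estimator.

### 6.2. A Stochastic Gradient Example

Constant-step stochastic gradient descent for ridge regression follows
$$X_{k+1}=X_k-\gamma\big[a(a^\top X_k-b)+\theta X_k\big],$$
where $z=(a,b)$ is drawn from a training set. Here resampling is part of the algorithm. Suppose that the population has a bounded density on $\mathcal Z$, that $\min\Theta>0$, and that $0<\gamma(|a|^2+\theta)<1$ throughout.

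The maps are invertible uniform contractions. The derivative in $z$ along $(\dot a,\dot a^\top x)$ equals $-\gamma(a^\top x-b)\dot a$, so the rank is $d$ unless $b=a^\top x$. All three theorems apply. In particular, for each $r$, the stationary law of the iterates on a fixed finite training set has a $C^r$ density, with probability tending to 1 as $m\to\infty$.

### 6.3. An Example That Contracts Only on Average

On the circle $\mathbb R\cup\{\infty\}$, let
$$X_{k+1}=Z_{k+1}-\theta-1/X_k,$$
where $\mu$ is any compactly supported law with a density. The steady-state probability of $\{X<0\}$ is the integrated density of states of the one-dimensional Anderson model at energy $\theta$ (Bougerol and Lacroix 1985).

The maps are diffeomorphisms of the circle. Of any two consecutive states at least one is finite, so Assumption 2 holds with $\ell=2$. At each $\theta$, the associated matrices generate a strongly irreducible, unbounded subgroup of $SL_2(\mathbb R)$. For such matrices, the theorem of Le Page (1982) gives the inequality in Assumption 3(a) for some $n_0$ and $\alpha$. The inequality persists for nearby $\theta$, for smaller $\alpha$, and for multiples of $n_0$. Compactness therefore makes it uniform on $\Theta$.

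Now let the potential be uniform on $m$ values sampled from $\mu$. For every $r$, Theorem 1 shows that its integrated density of states is $C^r$ on the whole line, with probability tending to 1. The disorder need not be small. With two values, this function can fail to be Lipschitz (Simon and Taylor 1985). Bourgain (2014) proves smoothness for special small algebraic values, away from the band edges.

### 6.4. A Chaotic Example

Let $g_\theta$ be a smooth family of diffeomorphisms of the two-dimensional torus that are $C^1$-close to a hyperbolic linear automorphism. They need not preserve area. Choose finitely many vector fields $V_i$ whose lifts span every tangent space of the unit cotangent bundle. Let $\phi(\theta,z,\cdot)$ be $g_\theta$ followed by the time-one flow of $\sum_iz^{(i)}V_i$, and let $\mu$ be uniform on a small cube around 0.

All the maps preserve an expanding cone, which gives (b1). The map from $z$ to the next state and covector is a submersion, which gives (b3) and Assumption 2. The one-step density from $x$ is bounded below on a ball of fixed radius around $g_\theta(x)$. Since $g_\theta$ is topologically mixing, some multistep density is bounded below everywhere, uniformly in $\theta$ by compactness. This gives (b2).

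Theorems 1 and 2 therefore apply, although perturbations of a sample path grow exponentially.

### 6.5. Limits of the Results

*The sample size must grow with $r$.* Let $X_{k+1}=\theta X_k+Z_{k+1}$ with $0<\theta<1$. Under resampling, the state is within $C\theta^k$ of its largest possible value with probability at least $m^{-k}$. A $C^r$ density would make this probability $O(\theta^{k(r+1)})$. Hence $m\ge\theta^{-(r+1)}$ is necessary.

*The exceptional data cannot be removed.* In the same model, let $\theta=1/2$, let $m$ be odd, and let all observations lie in $2^{-a}\mathbb Z$. Write $\varphi$ for the characteristic function of $\hat\mu$. For every $k\ge0$, the steady-state characteristic function at $2\pi2^{a+k}$ equals
$$\prod_{i\ge1}\varphi(2\pi2^{a-i}).$$
A vanishing sum of $2^i$th roots of unity has an even number of terms, so no factor is zero. The factors tend to 1 geometrically, so the product is nonzero. By the Riemann–Lebesgue lemma, there is no density. The exceptional set in Theorem 1 can thus be dense.

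*Assumption 1 cannot be dropped.* Lindley's recursion maps an interval of waiting times to zero. With resampled inputs, the steady-state waiting time of a stable single-server queue takes only countably many values.

## 7. Conclusions

Under Assumptions 1–3, a steady-state simulation driven by a large, typical, finite data set has probability sensitivities of any prescribed order at regular levels. If the input density has finite entropy, they estimate the true sensitivities efficiently at rate $m^{-1/2}$. For uniformly contracting models, they can be computed by the pathwise estimator without evaluating any density.

We have not determined the sharp growth of $m_0$ with $r$. We also leave open unbounded state spaces, models whose paths neither merge nor separate exponentially, and efficient computation in the chaotic case.

## Appendix. Proof of Lemma 3

In each case it suffices to prove geometric decay along multiples of a fixed number of steps, because $P_\nu$ is uniformly bounded on $B_q^{s_0}$.

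### A.1. Merging Paths

Write $\Phi=\Phi_{n_0}$ and $R=(|\Phi(x)-\Phi(x')|/|x-x'|)^\alpha$. As $x'\to x$, the ratio inside the parentheses differs from the length of a directional derivative of $\Phi$ by $O(|x-x'|)$. The functions $\mathbf z\mapsto R$ are therefore bounded and equicontinuous. Hence $\mathrm E_\nu R\le\beta_1<1$ for all $\nu$ near $\mu$.

For a function $g$ on $U$, define
$$\tilde g(x,x')=\frac{g(x)-g(x')}{|x-x'|^\alpha},\qquad[g]=\|\tilde g\|_{L^{q'}(U\times U)},\qquad\mathsf Kg=\mathrm E_\nu[g\circ\Phi].$$
Hölder's inequality gives
$$|\widetilde{\mathsf Kg}(x,x')|^{q'}=\big|\mathrm E_\nu[R\,\tilde g(\Phi x,\Phi x')]\big|^{q'}\le\beta_1^{q'-1}\,\mathrm E_\nu\big[R\,|\tilde g(\Phi x,\Phi x')|^{q'}\big].$$
Integrate and change variables. This yields $[\mathsf Kg]^{q'}\le C_0\beta_1^{q'-1}[g]^{q'}$, where $C_0=\sup R\cdot\sup|\det\partial_x\Phi|^{-2}$ does not depend on $q'$.

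Choose $q'\ge2$ so large that $C_0\beta_1^{q'-1}<1$ and $p=\alpha-d/q'>0$. Then $[\mathsf K^kg]\le\beta^k[g]$. Also, $[g]\le C\|g\|_{B^p_{q'}}$ by (F3).

Let $\bar g$ be the mean of $g$ on $U$. Jensen's inequality gives $\|g-\bar g\|_{L^{q'}(U)}\le C[g]$. Since $\kappa$ has compact support in $U$, (F3) then gives $\|\kappa(g-\bar g)\|_{B^p_{q'}}\le C[g]$. For $v\in\mathcal V$ we have $\int vg=\int v\,\kappa(g-\bar g)$. Applying this to $\mathsf K^kg$, we obtain
$$\Big|\int g\,P_\nu^{kn_0}v\Big|=\Big|\int v\,\mathsf K^kg\Big|\le C\|v\|_{-p}[\mathsf K^kg]\le C\beta^k\|v\|_{-p}\|g\|_{B^p_{q'}}.$$
Duality proves the lemma with $s_0=-p$.

### A.2. Separating Paths

Step 2 below adapts the averaging of pseudodifferential symbols that DeWitt and Dolgopyat (2025) use for volume-preserving maps. Step 4 is a simple case of the stability argument of Keller and Liverani (1999). In Steps 1–3, $C$ does not depend on $n$, while $C_n$ may.

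*Step 1: Typical paths.* Let $\Phi=\Phi_{n_0+n}$ with $n\ge n_0$, and let $A=\partial_x\Phi$. Let $A'$ be the derivative of the last $n$ steps at $\Phi_{n_0}(x)$. Using the Hilbert–Schmidt norm, define the smooth cutoff $\omega=1-\chi(2e^{-cn}\|A'\|_{\mathrm{HS}})$. For unit covectors $\xi$, let
$$w(A,\xi)=|\det A|^{-1}|A^{-\top}\xi|^{1/2-d}.$$
The map $\xi\mapsto A^{-\top}\xi/|A^{-\top}\xi|$ has Jacobian $|\det A|^{-1}|A^{-\top}\xi|^{-d}$. Applying this to $A'$ gives
$$\int_{|\xi|=1}w(A',\xi)\,d\xi=\int_{|\zeta|=1}|A'^\top\zeta|^{-1/2}\,d\zeta\le C\|A'\|^{-1/2}.$$
The inequality uses $|A'^\top\zeta|\ge\|A'\|\,|\zeta\cdot e|$ for a suitable unit vector $e$.

We have $w(A,\xi)\le Cw(A',\xi')$, where $\xi'$ is the unit covector after $n_0$ steps. Moreover, $\omega$ depends only on the state at that time and on the later inputs. Conditions (b3) and (b1) therefore give
$$\sup_{x,\xi}\mathrm E_\nu[\omega^2w(A,\xi)]\le Ce^{-cn/2},\qquad\sup_x\mathrm E_\nu[1-\omega]\le Ce^{-cn}\tag{14}$$
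for $\nu=\mu$. After doubling $C$, they hold for all $\nu$ in a neighborhood of $\mu$ that depends on $n$.

Write $P_\nu^{n_0+n}=\mathcal G+\mathcal R$, where $\mathcal Gu=\mathrm E_\nu\Phi_*(\omega u)$ and $\mathcal Ru=\mathrm E_\nu\Phi_*((1-\omega)u)$.

*Step 2: High frequencies in a Hilbert space.* Let $s_1=1/4-d/2$. By the change-of-variables rule for pseudodifferential operators (Shubin 2001), $\mathrm E_\nu\|\Phi_*(\omega u)\|^2_{H^{s_1}}$ is the quadratic form of an operator of order $2s_1$. Its principal symbol on unit covectors is $\mathrm E_\nu[\omega^2w]$. For fixed $n$, the full symbols are bounded uniformly in $\nu$ and $\theta$. Jensen's inequality, Gårding's inequality, and (14) give
$$\|\mathcal Gu\|^2_{H^{s_1}}\le Ce^{-cn/2}\|u\|^2_{H^{s_1}}+C_n\|u\|^2_{H^{s_1-1/2}}.$$
The same argument applies to $\mathcal R$, using the crude bound $w\le Ce^{2c_0n}$ for a constant $c_0$. Take $\Pi=\Pi_N$ with $N$ large, depending on $n$. Then the operator norms on $H^{s_1}$ satisfy
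$$\|\mathcal G(1-\Pi)\|\le Ce^{-cn/4},\qquad\|\mathcal R(1-\Pi)\|\le Ce^{c_0n}.$$

*Step 3: Interpolation.* On $L^1$, we have $\|\mathcal G\|\le1$ and $\|\mathcal R\|\le Ce^{-cn}$. On $L^\infty$, both norms are at most $Ce^{c_0n}$, after enlarging $c_0$. For $1<q_0<2$, the Riesz–Thorin theorem bounds their norms on $L^{q_0}$ by $Ce^{c_0n/q_0'}$ and $Ce^{-cn/2+c_0n/q_0'}$, respectively.

We now use the real interpolation identity (Triebel 1978, §2.4.2)
$$(L^{q_0},H^{s_1})_{\vartheta,q}=B_q^{\vartheta s_1},\qquad\frac1q=\frac{1-\vartheta}{q_0}+\frac\vartheta2.$$
Put $s_0=\vartheta s_1$ and $\mathcal E=P_\nu^{n_0+n}(1-\Pi)$. For $0<\vartheta\le1/2$, (F1) and the preceding bounds give
$$\|\mathcal E\|_{B^{s_0}_q\to B^{s_0}_q}\le Ce^{c_0n/q_0'}\big(e^{-c\vartheta n/4}+e^{-cn/4+c_0\vartheta n}\big).$$
First choose $\vartheta$ so small that $c_0\vartheta<c/8$ and $s_0>-1$. Next choose $q_0$ so close to 1 that the right side tends to zero with $n$. Finally fix $n$ so that $\|\mathcal E\|\le1/4$.

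*Step 4: Low frequencies.* Let $\mathsf P_\nu=P_\nu^{n_0+n}$. Both $\Pi$ and $\mathcal E$ preserve $\mathcal V$, because $K=\mathcal M$. We have
$$\mathsf P_\nu^k=\mathcal E^k+\sum_{i=0}^{k-1}\mathsf P_\nu^{k-i}\,\Pi\,\mathcal E^i.$$
The range of $\Pi$ is a finite-dimensional space of smooth functions. Lemma 2 therefore gives $\|\mathsf P_\mu^a\Pi v\|_{s_0}\le C\beta^a\|v\|_{s_0}$ for $v\in\mathcal V$. For the same reason, $\|(\mathsf P_\nu^a-\mathsf P_\mu^a)\Pi\|\to0$ as $\nu\to\mu$, for each fixed $a$ and uniformly in $\theta$.

The norm of $\mathsf P_\nu^k$ on $\mathcal V$ is thus at most
$$4^{-k}+C\sum_{i<k}\beta^{k-i}4^{-i}+o(1)\qquad\text{as }\nu\to\mu.$$
Choose $k$ large, and then shrink the neighborhood of $\mu$ so that this is at most $1/2$. □
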